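# Rule Applicability on RDF Schemas with Arithmetic Filters: A Dichotomy over the Natural Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareti, Konstantinidis, Norman and Şensoy showed how to decide, from a schema alone, which inference rules can fire on an RDF dataset, and how to compute the schema of the inferred data. Their rules treat literals as opaque symbols. We determine how much arithmetic on natural-number literals can be added. We consider recursive rules whose filters are conjunctions and disjunctions of congruences, of tests $y\ge\alpha x+\beta$ with rational $\alpha\ge1$ and $\beta$, and of relations from an arbitrary finite set $\Gamma$ definable in Presburger arithmetic. We identify a decidable property of relations, called *elasticity*. If every relation in $\Gamma$ is elastic, the exact output schema exists and is computable, and applicability is decidable. Otherwise applicability is undecidable for a fixed rule set, and the output schema may not exist. The decidable case includes one-sided comparisons with sums and averages. It is solvable in Ackermannian time, and one fixed elastic relation makes it Ackermann-complete.

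## 1 Introduction

Safety policies for sensor networks are largely about numbers. They compare gas concentrations with limits, average the readings of neighbouring sensors, and schedule inspections at fixed intervals. When such policies are written as inference rules, an operator needs to know which of them can ever fire with the installed sensors, and what they can conclude.

Pareti et al. [13] formalised these questions as *rule applicability* and *schema consequence*, and solved them by evaluating the rules on a canonical instance of the schema. Their rules cannot compute with values. In their running example, a dangerous concentration is represented by the literal "1". With arithmetic, no finite canonical instance is available in general, and repeated rule application need not terminate.

For relational rules there is little room for arithmetic, since the successor relation already makes Datalog undecidable [7]. RDF leaves more room, because of a restriction to which [13] pays close attention: a literal can occur only in the object position. An inferred triple therefore carries at most one number. This makes successor harmless, although addition still leads to undecidability [5, 8].

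In this paper we locate the boundary between these cases. We take congruences and *margin tests* to be always available. A margin test says that one value exceeds another by at least a given percentage and offset. We then classify every extension by Presburger relations.

- If all added relations are *elastic*, exact schema consequences are computable and applicability is decidable (Theorem 2).
- A single relation that is not elastic makes applicability undecidable (Theorem 3).
- Elasticity is decidable, and for a linear inequality it can be read off the coefficients (Theorem 1). For instance, $x+y\le z$ and $2z\le x+y$ are elastic, while $z\le x+y$ and $x+y\le 2z$ are not.
- Applicability is Ackermann-complete for one fixed elastic relation (Theorem 4).

Among the Presburger filter languages containing the basic tests, the elastic relations thus form the greatest decidable one. The results apply equally to constrained Horn clauses with unary predicates.

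## 2 Background

Let $\mathbb U$ and $\mathbb L$ be disjoint infinite sets of URIs and literals. The literals comprise the natural numbers $\mathbb N$ and infinitely many non-numeric literals. A *triple* is an element of $\mathbb U\times\mathbb U\times(\mathbb U\cup\mathbb L)$, and a *graph* is a finite set of triples. *Triple patterns* and *graph patterns* may also contain variables, in any position.

A relation on $\mathbb N$ is *Presburger* if it is first-order definable in $(\mathbb N,+)$. We use two standard facts.

- Every Presburger formula can be converted, in elementary time, into a Boolean combination of linear inequalities and congruences [12]. Hence sentences are decidable in elementary time, and the least number satisfying a formula is elementarily bounded in its length. A *modulus* of a relation is a common multiple of the moduli in such a Boolean combination.
- Every Presburger relation is a finite union of *linear sets* $\bar b+\mathbb N\bar v_1+\dots+\mathbb N\bar v_l$ [6]. The vectors $\bar v_i$ are called periods. In particular, the Presburger subsets of $\mathbb N$ are the ultimately periodic sets.

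The *basic tests* are the congruences $x\equiv c\pmod q$ and the *margin tests*
$$ax+c\le by\qquad(a,b,c\in\mathbb Z,\ a\ge b\ge1).$$
Let $\Gamma$ be a finite set of Presburger relations. A *$\Gamma$-filter* is built with $\wedge$ and $\vee$ from basic tests and relations of $\Gamma$, applied to variables and numbers. Comparisons, thresholds and equations $y=x+c$ are thus always available. Negation is not built in, but $\Gamma$ may contain complements.

A *$\Gamma$-rule* $A,\varphi\to C$ consists of graph patterns $A$ and $C$ and a $\Gamma$-filter $\varphi$. Each variable of $C$ occurs in $A$ or $\varphi$ and, as in [13], occurs only once in $C$. A *match* in a set of triples $I$ is a mapping $\mu$ with $\mu(A)\subseteq I$ that sends the variables of $\varphi$ to numbers satisfying $\varphi$. The rule then infers $\mu(C)$, provided that this is a graph. The closure of $I$ under a finite rule set $R$ is written $clos(I,R)$. A rule is *safe* if all its variables occur in $A$. Our upper bounds do not require safety, and our lower bounds use only safe rules.

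Let $\mathrm{Ack}_0(n)=n+1$ and $\mathrm{Ack}_{k+1}(n)=\mathrm{Ack}_k^{\,n+1}(n)$. Every primitive recursive function is bounded, for $n\ge2$, by some $\mathrm{Ack}_k$. *Ackermannian time* means time $\mathrm{Ack}_k(k)$, where $k$ is primitive recursive in the input length. Completeness for this class is under primitive recursive reductions [16].

## 3 Problem Description

A *schema* $S$ is a finite set of triple patterns in which no variable occurs twice, together with a range for each variable. As in [13], the range may be $\mathbb U$ or, in the object position, $\mathbb U\cup\mathbb L$. We also allow an object variable to range over an ultimately periodic subset of $\mathbb N$.

Let $M(S)$ be the set of triples obtained by instantiating the patterns of $S$ within their ranges. The *instances* of $S$ are the finite subsets of $M(S)$.

A rule $r\in R$ is *applicable* on $S$ if it has a match in $clos(I,R\setminus\{r\})$ for some instance $I$. A schema is a *schema consequence* $con(S,R)$ if its instances are exactly the finite subsets of closures of instances of $S$. Derivations are finite and instances are closed under union, so this amounts to
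$$M(con(S,R))=clos(M(S),R).$$

Consider a tunnel with two gas sensors and a schedule of inspections.

```
S:   [:a, :reading, ?v1]        ?v1 in {0,...,40}
     [:b, :reading, ?v2]        ?v2 in {0,...,200}
     [:tunnel, :inspection, 0]

r1:  [:a, :reading, ?x], [:b, :reading, ?y], 2?z <= ?x + ?y
       -> [:tunnel, :meanAtLeast, ?z]
r2:  [:tunnel, :meanAtLeast, ?z], ?z >= 150
       -> [:tunnel, rdf:type, :OffLimitArea]
r3:  [:tunnel, :inspection, ?t], ?u = ?t + 30
       -> [:tunnel, :inspection, ?u]
```

In the consequence, `:meanAtLeast` has range $\{0,\dots,120\}$, so $r_2$ is not applicable. It becomes applicable if the second sensor is replaced by one that reads up to 300. The range of `:inspection` is $30\mathbb N$, which no finite number of rule applications produces.

## 4 Computing the Schema Consequence

We first remove the non-numeric part of the problem. We then define elasticity and state our results. The proofs are in the appendices.

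**The Critical Program.** A *program* is a finite set of clauses
$$P_0(x_0)\leftarrow P_1(x_1),\dots,P_l(x_l),\ \varphi,$$
where $\varphi$ is a $\Gamma$-filter. The filter may have further variables, and we regard it as a formula in all variables of the clause. A *fact* is an atom $P(n)$ with $n\in\mathbb N$. A *model* is a set of facts closed under the clauses.

Let $D$ consist of the non-numeric constants of $S$ and $R$, a fresh URI $\lambda$, and a fresh non-numeric literal $\lambda'$. Following [10, 13], the *critical instance* is the restriction of $M(S)$ to $D\cup\mathbb N$. We encode its closure by a program $\Pi(S,R)$.

A triple $\langle u,v,n\rangle$ with $n\in\mathbb N$ becomes the fact $P_{u,v}(n)$, and any other triple $t$ becomes $P_t(0)$. The critical instance is then described by clauses whose bodies contain only basic tests. In each rule, we replace each variable outside the filter by an element of $D$ or declare it numeric, in all possible ways. We discard the choices that put a literal in a subject or predicate position, and write one clause for each consequent triple.

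**Lemma 1.** *Applicability reduces, in elementary time, to non-emptiness of a predicate in the least model of a program over the same $\Gamma$. If every predicate is ultimately periodic in the least model of $\Pi(S,R)$, then $con(S,R)$ exists and can be read off that model.*

Conversely, every program is a set of safe rules. Write $P(x)$ as `[:s, :P, ?x]`, add `[:s, :num, ?x]` to the antecedent for every variable, and put the unrestricted pattern `[:s, :num, ?v]` in the schema.

**Elastic Filters.** A *layout* $\sigma$ of variables $x_1,\dots,x_n$ consists of a *step* $m\ge1$, *offsets* $o_1,\dots,o_n\in\mathbb N$, and an ordered partition of the variables into *groups* $G_0,\dots,G_k$, of which only $G_0$ may be empty. For $\bar z\in\mathbb N^k$, the tuple $\sigma(\bar z)$ is given by
$$x_i=mz_j+o_i\quad\text{for }x_i\in G_j,\qquad\text{where }z_0=0.$$
Thus $G_0$ stays fixed, and every other group moves as a rigid block. For $F\subseteq\mathbb N^n$, put $F_\sigma=\{\bar z:\sigma(\bar z)\in F\}$.

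Let $K\ge1$. A tuple $\bar z$ is

- *$K$-wide* if $z_1\ge K$ and $z_{j+1}\ge z_j+K$ for $1\le j<k$;
- *$K$-steep* if $z_1\ge K$ and $z_{j+1}\ge Kz_j$ for $1\le j<k$.

The empty tuple is both. A set is *wide* if it contains a $K$-wide tuple for every $K$, and *steep* if it contains a $K$-steep tuple for every $K$.

**Definition.** A Presburger relation $F$ is *elastic* if, for every layout $\sigma$ such that $F_\sigma$ is wide, $F_\sigma$ is steep.

Informally, whenever $F$ permits arbitrarily large differences between the blocks, it also permits arbitrarily large ratios. The temperature conversion $5y=9x+160$ is not elastic, since $y-x$ is unbounded on its solutions while $y/x$ tends to $9/5$. Neither is $z=x+y$, as we see by putting $x$ and $y$ in one group.

**Theorem 1.** *It is decidable whether a Presburger relation is elastic. An inequality*
$$a_1x_1+\dots+a_nx_n+c\ \le\ b_1y_1+\dots+b_ly_l,$$
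*with distinct variables, positive integer coefficients and $n,l\ge1$, is elastic if and only if $b_1+\dots+b_l\le\min_i a_i$. If all relations in $\Gamma$ are elastic, so is every $\Gamma$-filter.*

**The Extrapolation Approach.** Apply the clauses in rounds, representing the result of each round by Presburger formulas. Meanwhile, enumerate the ultimately periodic models. Stop when one of them agrees with the derived facts on a sufficiently long initial segment of $\mathbb N$.

For elastic filters, Lemma 4 gives a computable length that guarantees that this model is the least one. Lemma 5 shows that the least model is ultimately periodic, so the search terminates. It also bounds the description of that model, which yields the following time bound.

**Theorem 2.** *If all relations in $\Gamma$ are elastic, then $con(S,R)$ exists for every schema $S$ and every finite set $R$ of $\Gamma$-rules. It can be computed, and applicability can be decided, in Ackermannian time, even when $\Gamma$ is part of the input.*

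**Undecidability.** No further Presburger relation can be admitted.

**Theorem 3.** *If some relation in $\Gamma$ is not elastic, there are a fixed set $R$ of safe $\Gamma$-rules and a rule $r\in R$ whose applicability on a given schema is undecidable. This holds for schemas consisting of ground triples and one unrestricted pattern. For some of these schemas, $con(S,R)$ does not exist.*

**Complexity.** The bound in Theorem 2 cannot be made primitive recursive. Define
$$\mathrm{Add}(u,u',x,v,y)\iff u'>2u\ \vee\ (u'=2u\ \wedge\ v\le u\ \wedge\ y=x+v).$$

**Theorem 4.** *The relation $\mathrm{Add}$ is elastic, and applicability of safe $\{\mathrm{Add}\}$-rules is Ackermann-complete.*

## 5 Related Work

The problems studied here come from [13], and the same authors added existential constraints in [14]. Lemma 1 adapts their construction, which builds on Marnette's critical instance [10]. Neither paper considers arithmetic.

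Three lines of work give decidable arithmetic for recursive rules. Gap-order and periodicity constraints [15, 17], and constraints over linear orders [7], allow predicates of any arity but exclude successor. Limit Datalog [9, 3] allows linear arithmetic but requires numeric predicates to be closed upwards or downwards. The closest line concerns one temporal argument with successor, where least models are ultimately periodic [4]. For order, offsets and congruences, effective periodicity follows from Büchi's theorem on monadic second-order logic [2].

That route stops short of Theorem 2. Milchior [11] proved that first-order satisfiability over words becomes undecidable on adding any Presburger relation not definable from order and congruences. Many such relations are elastic, including $2x\le y$, $x+y\le z$ and $2z\le x+y$.

Undecidability with full addition and a unary predicate goes back to Downey [5]. Horbach, Voigt and Weidenbach [8] treat the universal fragment and note that Downey's proof can be adapted to Horn clauses. Our Theorem 3 uses the familiar idea, found for example in [8], of writing successive configurations on intervals of growing length. Its new part is that every non-elastic relation supplies such intervals. Classifying languages by the relations they define positively is a standard method in constraint satisfaction; see [1] for integer arithmetic.

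## 6 Conclusion

For RDF rules over natural-number literals with congruences and margin tests, we have classified all extensions by Presburger filters. Decidability of applicability, existence of all schema consequences, and their computability are equivalent, and they hold exactly when the filters are elastic.

The undecidability proof uses margin tests of arbitrary slope. We leave open the classification of languages without them, such as offsets together with only $2x\le y$ and $y\le3x$. We also do not treat decimal literals, or the exact complexity when every filter is built from elastic linear inequalities.

## References

1. M. Bodirsky, B. Martin, M. Mamino, A. Mottet. The complexity of disjunctive linear Diophantine constraints. arXiv:1807.00985, 2018.
2. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.
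3. T. Cathcart Burn, L. Ong, S. Ramsay, D. Wagner. Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. LICS 2021.
4. J. Chomicki, T. Imieliński. Temporal deductive databases and infinite objects. PODS 1988.
5. P. J. Downey. Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University, 1972.
6. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
7. M. Grohe, G. Schwandtner. The complexity of Datalog on linear orders. *Logical Methods in Computer Science* 5(1), 2009.
8. M. Horbach, M. Voigt, C. Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.
9. M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. IJCAI 2017.
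10. B. Marnette. Generalized schema-mappings: from termination to tractability. PODS 2009.
11. A. Milchior. Undecidability of satisfiability of expansions of FO[<] over words with a FO[+]-definable set. *Computability* 6(4), 2017.
12. D. C. Oppen. A $2^{2^{2^{pn}}}$ upper bound on the complexity of Presburger arithmetic. *J. Comput. Syst. Sci.* 16(3), 1978.
13. P. Pareti, G. Konstantinidis, T. J. Norman, M. Şensoy. Rule applicability on RDF triplestore schemas. arXiv:1907.01627, 2019.
14. P. Pareti, G. Konstantinidis, T. J. Norman, M. Şensoy. SHACL constraints with inference rules. ISWC 2019.
15. P. Z. Revesz. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theor. Comput. Sci.* 116, 1993.
16. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
17. D. Toman, J. Chomicki, D. S. Rogers. Datalog with integer periodicity constraints. ILPS 1994.

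## A Proof of Theorem 1

**Lemma 2.** *Let $m$ be a modulus of $F$.*

1. *If $\sigma$ has step $m$, then $F_\sigma$ is a Boolean combination of inequalities $\sum_j\gamma_jz_j\ge c$. If $K>|c|+\sum_j|\gamma_j|$ for each of them, then $F_\sigma$ contains all $K$-steep tuples or none.*
2. *$F$ is elastic if the defining condition holds for the layouts of step $m$.*

*Proof.* (1) Substituting $\sigma(\bar z)$ makes every congruence constant. On a $K$-steep tuple, the last non-zero term of an inequality exceeds the other terms and $c$ together in absolute value. Its sign therefore decides the inequality.

(2) Let $\tau$ have step $\ell$, with $F_\tau$ wide. Some residue class $\bar z\equiv\bar\rho\pmod m$ meets $F_\tau$ in a wide set. Absorbing $\ell\bar\rho$ into the offsets gives a layout $\sigma$ of step $m$ with $\tau(m\bar z+\bar\rho)=\sigma(\ell\bar z)$. Then $F_\sigma$ is wide, hence steep, and by (1) it contains all $K$-steep tuples for large $K$. If $\bar z$ is $2K$-steep, both $\ell\bar z$ and $m\bar z+\bar\rho$ are $K$-steep. So $F_\tau$ is steep. ∎

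*Decidability.* Fix a modulus $m$. By Lemma 2(1), for a layout of step $m$ the set $F_\sigma$ is steep exactly when
$$\forall^\infty z_1\cdots\forall^\infty z_k\ \ \bar z\in F_\sigma,$$
where $\forall^\infty$ means "for all sufficiently large". This condition and wideness are Presburger properties of the offsets. There are finitely many ordered partitions, so by Lemma 2(2) elasticity is expressed by a Presburger sentence.

*Inequalities.* Put $b=\sum_j b_j$. Suppose $b>a_i$. Take step 1 and zero offsets, put all the $y_j$ in $G_1$, put $x_i$ in $G_2$, and put the other variables in $G_0$. The resulting set $a_iz_2+c\le bz_1$ is wide but not steep.

Now suppose $b\le\min_i a_i$. A layout of step 1 gives one inequality $\sum_j\gamma_jz_j\ge c'$. If all $\gamma_j$ vanish, or the last non-zero one is positive, its solution set is empty or steep. Otherwise the last non-zero coefficient $\gamma_g$ is negative, so $G_g$ contains some $x_i$. Put $\delta_j=\gamma_j+\dots+\gamma_k$. Then $\delta_j\le b-a_i\le0$ for $j<g$, while $\delta_g\le-1$ and $\delta_j=0$ for $j>g$. On a $K$-wide tuple,
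$$\sum_j\gamma_jz_j=\sum_j\delta_j(z_j-z_{j-1})\le-K.$$
So the solution set is not wide. Lemma 2(2) gives elasticity.

*Filters.* Margin tests are elastic by what we have just proved. Congruences are elastic by Lemma 2(2).

Take a common modulus $m$ of the atoms of a filter, and a layout $\sigma$ of step $m$. It induces a layout of the argument positions of each atom: numbers go into $G_0$, and unused groups are dropped. Subtuples of $K$-wide or $K$-steep tuples keep that property. Hence every atom $\psi$ satisfies the following: if $\psi_\sigma$ is wide, it contains all $K$-steep tuples for some $K$. This property is preserved by finite unions and intersections, so the filter is elastic. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 1

Let $\pi$ fix $D\cup\mathbb N$, send all other URIs to $\lambda$, and send all other literals to $\lambda'$. It maps $M(S)$ onto the critical instance, and maps matches to matches. Hence $\pi(clos(M(S),R))$ is the closure of the critical instance, which is encoded by the least model of $\Pi(S,R)$.

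The same holds for $R\setminus\{r\}$, with the same $D$. To decide applicability, translate the antecedent and filter of $r$ into clauses with a new head predicate, and test that predicate for non-emptiness.

For the consequence, consider the following property of a set of triples:

> If a position of a member holds a non-numeric constant that does not occur in $S$ or $R$, replacing that occurrence by any URI gives another member. If the constant is a literal, it may also be replaced by any literal.

The set $M(S)$ has this property, and a round of rule applications preserves it. Indeed, such a position in a new triple comes from a variable that occurs once in the consequent and does not occur in the filter. Change the value of this variable. The antecedent still matches, by applying the property to one position at a time. The consequent remains a graph and changes only at the given position.

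Thus $clos(M(S),R)$ has the property. In every triple of the closure of the critical instance, replace each $\lambda$ by a fresh variable with range $\mathbb U$, and each $\lambda'$ by a fresh variable with range $\mathbb U\cup\mathbb L$. Represent the facts of each $P_{u,v}$ by one pattern with a numeric range. By the property, the resulting schema describes only triples of $clos(M(S),R)$. It describes each such triple $t$ through the pattern obtained from $\pi(t)$. ∎

### B.2 Moving a solution

From now on formulas are quantifier-free. Their size counts all their variables, and numbers are written in unary.

**Lemma 3.** *There is an increasing primitive recursive function $\Phi$, with $\Phi(n)>n$, such that the following holds. Let $\varphi$ be elastic, of size at most $n$ and with a modulus $m\le n$, and let $\bar a$ satisfy $\varphi$. Then $\bar a=\sigma(\bar z)$ for a layout $\sigma$ of step $m$ such that:*

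1. *all entries at most $n$ lie in $G_0$, and entries of lower groups are smaller than entries of higher groups;*
2. *for $j\ge1$, $z_j=\lfloor a/m\rfloor$ for the least entry $a$ of $G_j$, and all offsets are below $\Phi(n)$;*
3. *$\sigma(\bar z')$ satisfies $\varphi$ for every $\Phi(n)$-steep $\bar z'$.*

*Proof.* Suppose the size of a formula $\psi$ and the step and offsets of a layout $\sigma$ are at most $d$. If $\psi_\sigma$ is not wide, the least $K$ for which it has no $K$-wide tuple is Presburger-definable. It is therefore at most $e(d)$, for a fixed increasing elementary function with $e(d)\ge d$.

Put $d_0=n$ and $d_{t+1}=n\,e(2nd_t)$. Sort the entries of $\bar a$ together with $0$. There are at most $n$ gaps between neighbours, so for some $t\le n$ no gap lies in $(d_t,d_{t+1}]$. Form the groups by cutting at the gaps larger than $d_{t+1}$, with $G_0$ the part containing $0$, and define $z_j$ as in (2).

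Then (1) holds, all offsets are at most $2nd_t$, and $\bar z$ is $e(2nd_t)$-wide. So $\varphi_\sigma$ is wide, hence steep. By Lemma 2(1), it contains all $K$-steep tuples for some $K$ polynomial in $d_t$. Since $d_n$ is primitive recursive in $n$, a suitable $\Phi$ exists. ∎

### B.3 Recognising the least model

Fix a program with elastic filters, and let $X$ be its least model. Let $m$ be a common modulus of the filters, and let $s\ge2$ bound both $m$ and the size of the program. A set of facts $Y$ is *$(b,p)$-periodic* if $p$ is a positive multiple of $m$ and
$$P(n)\in Y\iff P(n+p)\in Y\qquad\text{for all }P\text{ and all }n\ge b.$$
Put $\Psi(t)=\Phi(t^3)^{t^3+2}$.

**Lemma 4.** *If a $(b,p)$-periodic model $Y$ agrees with $X$ on all arguments up to $B=\Psi(s+b+p)$, then $X=Y$.*

*Proof.* We have $X\subseteq Y$. A *strand* is a subset of $Y$ of the form $\{P(n):n\ge b,\ n\equiv\rho \pmod p\}$. There are at most $sp$ strands. If $X\ne Y$, some strand is *incomplete*, meaning that it is not contained in $X$.

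Take a finite derivation, without repeated facts, that contains all facts of $Y$ with arguments at most $B$. For each incomplete strand $u$, let $f_u$ be its fact with the largest argument in this derivation. That argument exceeds $B-p$.

Consider the clause instances that derive the facts $f_u$, with their variables renamed apart. The conjunction of their filters is elastic, has modulus $p$, and has size at most $n=(s+b+p)^3$. Apply Lemma 3 to it with step $p$, and put $K=\Phi(n)$, so that $B=K^{n+2}$. No head lies in $G_0$, since $B-p\ge K$. Every body fact outside $G_0$ has argument above $b$, and so lies on a strand.

Let $G_g$ be the highest group containing a head. List the heads in $G_g$, in their order of derivation, as
$$P_i(pz_g+o_i),\qquad i=1,\dots,l.$$
Take a body fact of the $i$th of these instances that lies outside $G_0$, on an incomplete strand $u$. Its argument is at most that of $f_u$, so its group is at most $g$. If its group is $g$, then $f_u$ is one of the listed heads, say the $i'$th. The body fact is then
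$$P_{i'}(p(z_g-e)+o_{i'}),\qquad\text{where }e>0,\text{ or }e=0\text{ and }i'<i.\tag{1}$$

We prove that $P_i(pz+o_i)\in X$ for all integers $z$ with $pz+o_i\ge b$, by lexicographic induction on $(z,i)$. If $z<K^g$, the argument is at most $B$ and the claim holds by assumption.

Otherwise move the $i$th instance to
$$z'_j=K^j\quad(1\le j<g),\qquad z'_j=K^{j-g}z\quad(j\ge g).$$
This tuple is $K$-steep, so the filter still holds. Body facts outside $G_0$ stay on their strands. All body facts are in $X$:

- those in $G_0$ have not changed;
- those in $G_1,\dots,G_{g-1}$ have arguments at most $B$;
- those on complete strands are in $X$ by definition;
- the rest have the form (1) with $z$ in place of $z_g$, and are in $X$ by induction.

So the head $P_i(pz+o_i)$ is in $X$. The strands of the listed heads are therefore complete, which is a contradiction. ∎

### B.4 The least model is periodic

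**Lemma 5.** *$X$ is $(b,p)$-periodic for some $b,p$ with $b+p\le\mathrm{Ack}_{2s+\kappa}(s^2)$, where $\kappa$ is an absolute constant.*

*Proof.* View a set of facts $Y$ as an infinite word. Its letter at position $i$ consists of $\{P:P(i)\in Y\}$ and $i\bmod m$. A *window* is a factor of this word. For $n\ge s$ there are at most $W(n)=(n2^n)^n$ windows of length $n$. Put
$$H(n)=\Psi(3n+W(n))+W(n)+1.$$

*Step 1: choosing scales.* For $0\le j\le s+1$, a *$j$-ladder* is a sequence $n_j<\dots<n_{s+1}$ of multiples of $m$, with $n_j\ge s$, that satisfies the condition below. Its *horizon* is $h=H(n_{s+1})$, and its *range* is $[n_j,h]$.

> For each $j\le i\le s$, put $w_i=\Phi(n_i)$. Then $n_{i+1}\ge w_i$, and there are finite intervals $J_1,\dots,J_s$ with $\min J_1\ge mw_i$ and $\min J_{l+1}\ge w_i\max J_l$ such that every window of $X$ of length $w_i$ starting in $[n_{i+1},h]$ also starts in each $J_l$.

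We show, by downward induction on $j$, that every multiple $n\ge s$ of $m$ starts a $j$-ladder. For $j=s+1$ there is nothing to prove.

Otherwise put $w=\Phi(n)$ and construct $(j+1)$-ladders in succession. The first starts at $mw$, and each later one starts at $mw$ times the previous horizon. For each, record the set of length-$w$ windows of $X$ that start in its range. Among $s2^{W(w)}+1$ ladders, some $s+1$ have the same set. Use the ranges of the first $s$ of these as $J_1,\dots,J_s$, and prefix $n$ to the last.

The horizon of the resulting $j$-ladder is at most $H_j(n)$, where
$$H_{s+1}=H,\qquad H_j(n)=(H_{j+1}\circ\Theta)^{\Theta(n)}(n),$$
for an increasing primitive recursive $\Theta$ that does not depend on the program. If $H_{j+1}$ and $\Theta$ are bounded by $\mathrm{Ack}_k$, then for $n\ge2$,
$$H_j(n)\le\mathrm{Ack}_{k+1}(2\,\mathrm{Ack}_k(n))\le\mathrm{Ack}_{k+2}(n).$$
So there is a $0$-ladder with $n_0=ms$ and horizon $h\le\mathrm{Ack}_{2s+\kappa}(s^2)$. Fix it, and write $n=n_{s+1}$.

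*Step 2: a supply of models.* We claim that $Y$ is a model if it agrees with $X$ on $[0,2n)$ and each of its length-$n$ windows starting at or after $n$ also starts, in $X$, somewhere in $[n,h]$.

Suppose a tuple $\bar a$ violates a clause in $Y$. It has at most $s$ entries, so some interval $(n_i,n_{i+1}]$ with $0\le i\le s$ contains none of them. Apply Lemma 3 with the bound $n_i$. Entries of $G_0$ are below $w_i\le n_{i+1}$, so $G_0$ consists exactly of the entries at most $n_i$. There $X$ and $Y$ agree.

Each other group $G_l$ lies in the window of $Y$ of length $w_i\le n$ that starts at $mz_l\ge n_{i+1}$. This window also starts in $X$ within $[n_{i+1},h]$. If $mz_l<n$, this follows from the agreement on $[0,2n)$. Otherwise it follows from the assumption on windows.

The window therefore starts in $X$ at a position of $J_l$. That position has the form $mz'_l$, since letters record residues. The tuple $\bar z'$ is $w_i$-steep, so $\sigma(\bar z')$ satisfies the filter. Moreover, $X$ has the same letters at $\sigma(\bar z')$ as $Y$ has at $\bar a$. Thus $X$ violates the clause, which is impossible. This proves the claim.

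*Step 3: repeating and deleting a factor.* There are positions $2n\le b<b+p\le2n+W(n)$ at which $X$ has equal windows of length $n$. In particular, $m$ divides $p$. Let
$$Y=X[0,b)\,X[b,b+p)^\omega.$$
This word agrees with $X$ on $[0,b+p+n)$. Each of its windows starting at or after $n$ also starts in $[n,b+p)$. By Step 2, $Y$ is a model, so $X\subseteq Y$.

Put $B=\Psi(s+b+p)$. In the same way, choose $B<b'<b'+p'\le B+W(n)+1\le h$ with equal windows, and let
$$Y'=X[0,b')\,X[b',b'+p')^\omega.$$
Delete the factor at positions $[b,b+p)$ from $Y'$. The result agrees with $X$ on $[0,b+n)$, and its windows starting at or after $b$ are windows of $Y'$ starting at or after $b+p$. By Step 2 it too is a model, and so it contains $X$. Hence
$$P(i)\in X\ \Longrightarrow\ P(i+p)\in X\qquad\text{whenever }i\ge b\text{ and }i+p<b'.$$
It follows that $X$ contains all facts of $Y$ with arguments at most $B$. Lemma 4 gives $X=Y$. ∎

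To prove Theorem 2, note that the programs of Lemma 1 have elastic filters by Theorem 1, and that $s$ is elementary in the input length. Enumerate all $(b,p)$-periodic sets within the bound of Lemma 5. Whether such a set is a model is a Presburger sentence, and $X$ is the least of those that are. This takes time elementary in the bound. Lemma 1 then gives the consequence and decides applicability. ∎

## C Proof of Theorem 3

Call a relation *definable* if it is a projection of a $\Gamma$-filter. Such relations can be used in clause bodies, since clauses may have additional variables.

**Lemma 6.** *If some $F\in\Gamma$ is not elastic, then a relation*
$$\{(c+qt,\ c'+q't):t\in\mathbb N\},\qquad c'>c,\quad q'>q\ge1,$$
*is definable.*

*Proof.* Take a layout $\sigma$ of step $m$ with $F_\sigma\subseteq\mathbb N^k$ wide but not steep. Then $k\ge2$. The set $Z=\{m\bar z:\bar z\in F_\sigma\}$ is also wide but not steep. It is definable from $F$ using offsets and congruences.

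For $J\subseteq\{1,\dots,k-1\}$, let $Z(J,K)$ consist of the $K$-wide tuples $\bar u\in Z$ with $u_{j+1}\ge Ku_j$ for all $j\in J$. These sets are definable and shrink as $K$ grows. Choose $J$ maximal such that $Z(J,K)$ is non-empty for every $K$. The empty set has this property and the full set does not. So there are $i\notin J$ and $K$ with $Z(J\cup\{i\},K)=\emptyset$.

Let $E$ be the projection of $Z(J,K)$ to $(x,y)=(u_i,u_{i+1})$. On $E$ we have $x<y<Kx$, and $y-x$ is unbounded.

Write $E$ as a finite union of linear sets. Every non-zero period $(v,v')$ satisfies $0<v\le v'\le Kv$. Let $\theta$ be the largest slope $v'/v$. Since $y-x$ is unbounded, $\theta>1$.

On $E$, the function $y-\theta x$ is bounded above and takes rational values with a common denominator. It takes some value infinitely often, along a period of slope $\theta$. Let $e$ be the largest value that it takes infinitely often. Only finitely many points of $E$ have a larger value.

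The first coordinates of the points with value $e$ form an infinite ultimately periodic set. Choose a progression $c+q\mathbb N$ in this set, starting beyond the first coordinates of the finitely many exceptional points. The required relation is
$$E(x,y)\ \wedge\ y\ge\theta x+e\ \wedge\ x\ge c\ \wedge\ x\equiv c\pmod q.$$
Its second conjunct is a margin test. ∎

Define $f(c+qt+i)=c'+q't+i$ for $0\le i<q$. This function on $[c,\infty)$ is definable and strictly increasing. It satisfies $f(x+q)=f(x)+q'$, and $f(x)-x$ is positive and tends to infinity. Call $y\ge c'$ *fresh* if it is not a value of $f$. Freshness is expressible by basic tests.

Given $r_0$ in the image of $f$, put $r_{i+1}=f(r_i)$ and call $[r_i,r_{i+1})$ *row $i$*. Then $f$ maps row $i$, in order, onto the non-fresh positions of row $i+1$.

Fix a deterministic Turing machine with an undecidable halting problem. Its tape begins with a marker $\#$ that the head never visits, and it never writes the blank $\Box$. Let $\Sigma$ be the alphabet of cell contents, where the scanned cell also records the state. A configuration has the form $\#w\Box\Box\cdots$, with neither $\#$ nor $\Box$ in $w$. A function $\delta:\Sigma^3\to\Sigma$ gives the next content of a cell from its own content and those of its neighbours. Halting produces a designated symbol $\mathsf{halt}$, after which the configuration stays fixed.

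Use one predicate for each element of $\Sigma$, and one for a padding symbol $\circ$. The following clauses, for $a\in\Sigma$, find the nearest cell on each side:
$$\begin{aligned}
\mathit{Left}_a(x+1)&\leftarrow a(x), &\mathit{Left}_a(x+1)&\leftarrow\mathit{Left}_a(x),\ \circ(x),\\
\mathit{Right}_a(x)&\leftarrow a(x+1), &\mathit{Right}_a(x)&\leftarrow\mathit{Right}_a(x+1),\ \circ(x+1).
\end{aligned}$$
The next row is produced by
$$\begin{aligned}
\#(f(x))&\leftarrow\#(x),\qquad \circ(f(x))\leftarrow\circ(x),\\
\delta(a,b,d)(f(x))&\leftarrow\mathit{Left}_a(x),\ b(x),\ \mathit{Right}_d(x) &&(a,b,d\in\Sigma,\ b\ne\#),\\
\Box(x+1)&\leftarrow\Box(x),\ x+1\text{ is fresh},\\
\circ(x+1)&\leftarrow a(x),\ x+1\text{ is fresh} &&(a\in\Sigma\cup\{\circ\},\ a\ne\Box).
\end{aligned}$$

Given an input, choose $r_0$ so large that the non-fresh positions of row 0 can hold the initial configuration, ending in at least $q+1$ blanks. Put these facts in the schema as ground triples. The last two clauses label the fresh positions of row 0.

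By induction on $i$, every position of row $i$ receives exactly one label, and the row without its padding spells the $i$th configuration. Also, its last $q+1$ positions are blank.

For the induction step, the marker at $r_{i+1}$ is derived independently of the other cells. So every cell of row $i$ other than its marker sees exactly its two neighbours, and its image receives the correct label. A fresh position receives only the label determined by its predecessor. This inserts padding or lengthens the blank tail. Finally, the last $q$ cells of row $i$ stay blank. Their images and the fresh positions following them fill $[f(r_{i+1}-q),f(r_{i+1}))$, an interval of length $q'\ge q+1$.

Translate the clauses into safe rules as in Section 4, and add a rule $r$ with antecedent $\mathsf{halt}(x)$ and a new predicate in its consequent. The rules do not depend on the input, and $r$ is applicable exactly when the machine halts.

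The arguments of $\#$ form the infinite set $\{r_0,r_1,\dots\}$, whose gaps are unbounded. This set is not ultimately periodic, so no schema describes the closure. ∎

## D Proof of Theorem 4

*Elasticity.* Take a layout of step 1 on which $\mathrm{Add}$ is wide. The first disjunct is elastic, so we may assume that the second is wide.

If $u\notin G_0$, then $u'=2u$ forces $u'$ into a higher group than $u$. All sufficiently steep tuples then satisfy $u'>2u$. If $u\in G_0$, then $u'$ and $v$ are in $G_0$, and $x$ and $y$ are in the same group. The second disjunct then does not depend on $\bar z$. In both cases the set is steep. Theorem 2 gives the upper bound.

*A large number.* For $k\ge2$, construct a tree of depth $k$ in preorder, assigning values as we go. The root has value $k$, and each later node has twice the value of the preceding one. A node of depth less than $k$ and value $h$ has children numbered $0,\dots,h$. A node of depth $d$ is identified by its address $(a_1,\dots,a_d)$.

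Let $V_j(h)$ be twice the last value in a subtree of height $j$ whose root has value $h$. Then
$$V_0(h)=2h,\qquad V_{j+1}(h)=V_j^{\,h+1}(2h).$$
So the last node of the tree has value $N/2$, where $N=V_k(k)\ge\mathrm{Ack}_k(k)$.

We record a node with address $(a_1,\dots,a_d)$ and value $h$ by the facts
$$M_d(h),\quad M'_d(2h),\quad T_i(h+a_i),\quad T'_i(2h+a_i)\qquad(1\le i\le d).$$
Since $a_i<h$, its $T_i$-fact is the only one in $[h,2h)$, and its $T'_i$-fact is the only one in $[2h,4h)$.

Write $x\oplus_jv$ for a new variable $y$ constrained by $\mathrm{Add}(u_j,u'_j,x,v,y)$. When $u'_j=2u_j$, this forces $v\le u_j$ and $y=x+v$. Let $\mathit{Node}_d$ be the conjunction of
$$\begin{aligned}
&M_j(u_j),\ M'_j(u'_j)&&(0\le j\le d),\\
&u_{j-1}<u_j,\ u'_{j-1}<u'_j&&(1\le j\le d),\\
&T_i(u_j\oplus_{i-1}v_i),\ T'_i(u'_j\oplus_{i-1}v_i)&&(1\le i\le j\le d).
\end{aligned}$$

We claim that, on the recorded facts, $\mathit{Node}_d$ holds exactly when $(v_1,\dots,v_d)$ is an address, each $u_j$ is the value of the node $(v_1,\dots,v_j)$, and $u'_j=2u_j$.

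These assignments clearly satisfy the conjunction. For the converse, use induction on $j$. The root is the only node of depth 0. Suppose the claim holds below $j$. Then the additions $\oplus_{i-1}$ for $i\le j$ are exact, and $v_i\le u_{i-1}<u_j$. So $u_j+v_i$ lies in $[u_j,2u_j)$, and the depth-$j$ node with value $u_j$ has $a_i=v_i$ for all $i\le j$. The same argument shows that the node with value $u'_j/2$ has that address. Hence $u'_j=2u_j$, which proves the claim.

The program contains the facts of the root. It also has clauses with body $\mathit{Node}_d$ that record the next node in preorder:

- If $d<k$, the next address is $(v_1,\dots,v_d,0)$.
- If $d=k$, $v_e<u_{e-1}$, and $v_i=u_{i-1}$ for all $i>e$, it is $(v_1,\dots,v_{e-1},v_e+1)$.

The next value is $u'_d$, and its double is $(u'_d\oplus_du_d)\oplus_du_d$. All entries of the next address are at most $u_d$, so $\oplus_d$ also gives the arguments of its $T_i$- and $T'_i$-facts.

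By the claim, the recorded facts form a model. By induction along the preorder, all of them are derivable. Finally, from $\mathit{Node}_k$ and $v_i=u_{i-1}$ for all $i$, derive $\mathit{Last}(u_k)$ and $\mathit{Last}'(u'_k)$. These predicates hold only at $N/2$ and $N$, respectively. The program has size polynomial in $k$.

*The reduction.* Take a problem decidable in Ackermannian time. There is a machine that halts exactly on its positive instances and always uses fewer than $\mathrm{Ack}_k(k)-2$ cells, with $k$ primitive recursive in the input length.

Given $\mathit{Last}(u)$ and $\mathit{Last}'(u')$, two $\mathrm{Add}$ atoms express $y=x+N$. Use the simulation of Appendix C with $f(x)=x+N$, with $r_0=0$, and with no fresh positions. The non-blank part of the initial configuration is given by facts. One clause with $\mathit{Last}'$ in its body fills the rest of $[0,N)$ with blanks.

Every configuration fits in a row. So the rule with antecedent $\mathsf{halt}(x)$ is applicable exactly on the positive instances. ∎
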